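\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Consistency for State Dependent Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Londo\~no's model of state dependent utility, consumption is discounted by the state price density from the time the agent enters the market. For homogeneous preferences, one consistent strategy is optimal for every entry time and initial wealth. We determine how much of this theorem survives without homogeneity, in complete markets with constant coefficients and a non-negative interest rate. The \emph{price of consistency} is the infimum of the factors $\Lambda$ for which some consistent strategy gives every entrant at least the optimal utility of a fraction $1/\Lambda$ of that entrant's wealth. Suppose that relative risk aversion lies in $[a,b]\subset(0,\infty)$ and varies along each optimal plan by a factor of at most $1+\eps\le b/a$. Let $\Delta$ be $\eps$ times the $L^2$ norm of the logarithm of the terminal state price density. We prove that the worst price over these preferences exceeds $1$ by $\min(\Delta,\Delta^2)$, up to factors depending only on $a$ and $b$. The lower bound allows arbitrary portfolios and history dependent plans. The upper bound is attained by explicit feedback rules. If risk aversion is unbounded above and the market price of risk is not zero, the price can be infinite on any finite horizon.
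\end{abstract}

\section{Introduction}

In the classical theory of consumption and investment, the ranking of future consumption does not depend on the date at which it is made. Londo\~no \cite{L09} proposed a different criterion. An agent who enters the market at time $s$ applies utility functions to $H(s,t)c(t)$, where $c$ is consumption and $H(s,\cdot)$ is the state price density started at $s$. He also required strategies to be \emph{consistent}: agents who have the same wealth and face the same prices at a given time act alike, whenever they entered. His main result \cite[Theorem 2]{L09} gives a consistent strategy that is optimal for all entrants at once.

That result assumes a homogeneity condition, under which the division of a budget among dates does not depend on the size of the budget. The condition excludes power utilities whose exponent changes with age. It also excludes bequests that are luxury goods, as in De Nardi \cite{DN}. The model has since been carried to incomplete markets and to equilibrium (Londo\~no \cite{L13,L20,L26}). The latest of these works uses isoelastic preferences and mentions homogeneous ones as an extension. We know of no bound on the unavoidable loss of consistent strategies outside the homogeneous class.

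Without homogeneity the entrants can disagree, and the problem is time inconsistent in the sense of Strotz \cite{S}. One response is to seek an equilibrium among the agent's successive selves. See Ekeland and Pirvu \cite{EP} and, for state dependent criteria, Bj\"ork, Murgoci and Zhou \cite{BMZ} and Possama\"i and Rodriguez Polo \cite{PR}. Another is to identify preferences for which no disagreement arises, as in Berton, De Donno and Maggis \cite{BDM}. The quantitative results closest to ours are in discrete time. Lattimore and Hutter \cite{LH} bound the initial regret of an agent who keeps re-planning under nearly consistent discounting. Kleinberg and Oren \cite{KO} show that re-planning under present bias can cost an exponential factor. These bounds judge a given behaviour by a single criterion. Here we optimize over all consistent strategies and ask for a guarantee to every entrant.

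We work in a complete market with constant coefficients and interest rate $r\ge0$. Let $\Lambda(U)$ be the price of consistency of the preferences $U$. Let $\cU(a,b,\eps)$ be the class of preferences whose relative risk aversion lies in $[a,b]\subset(0,\infty)$ and varies along each optimal plan by a factor of at most $1+\eps\le b/a$. Our main result is
\[
\sup_{U\in\cU(a,b,\eps)}\Lambda(U)-1\;\asymp\;\min(\Delta,\Delta^2),
\qquad \Delta=\eps\,\|\log H(0,T)\|_{L^2},
\]
with constants that depend only on $a$ and $b$. The case $\eps=0$ is Londo\~no's theorem for these markets and preferences. His theorem is therefore stable, with a loss of second order in $\eps$. For fixed $\eps>0$, however, the fraction of wealth that can be guaranteed in the worst case has exact order $1/T$ as the horizon $T$ grows. When the market price of risk is not zero, we also construct smooth preferences, with unbounded risk aversion, for which no positive fraction can be guaranteed.

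The reason for the linear rate is the following. As the market grows, the agent passes through about $\Delta$ levels of wealth at which different dates can be preferred, and one budget must serve them all. Matching this rate is harder. Re-planning can lose a factor exponential in $\Delta$, and a feedback rule does not observe the past. Our rule consumes a small multiple of what all plausible earlier entrants would have planned for the present date. The idea of mixing over unknown scenarios and starting times comes from universal portfolios and adaptive online learning (Cover \cite{C}, Hazan and Seshadhri \cite{HS}). We bound the cost of the mixture by an envelope of densities, as in Shtarkov \cite{Sh}.

Section \ref{sec:model} gives the model. Section \ref{sec:shares} reduces the problem to a comparison of budget shares and collects the estimates for feedback rules. Section \ref{sec:main} contains the main results.

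\section{The model}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration $(\mathcal F_t)$, and write $\E_s=\E[\,\cdot\mid\mathcal F_s]$. The market has a constant interest rate $r\ge0$ and $d$ stocks, with a constant invertible volatility matrix $\sigma$ and a constant market price of risk $\theta$. We assume that $\nu=r+|\theta|^2/2$ is positive, and note that $|\theta|^2\le2\nu$. The state price density is
\[
H(s,t)=e^{-\ell(s,t)},\qquad \ell(s,t)=\nu(t-s)+\theta'(W(t)-W(s)).
\]

A \emph{plan from $(s,x)$} is a progressively measurable pair $(\pi,c)$, with $c\ge0$ and $\int_s^T(|\pi|^2+c)\,dt<\infty$ a.s., whose wealth
\[
dX=(rX-c)\,dt+\pi'\sigma(dW+\theta\,dt),\qquad X(s)=x,
\]
is non-negative. We treat terminal wealth as consumption at $T$. Thus we put $c(T)=X(T)$ and let $\mu$ be Lebesgue measure plus a unit mass at $T$. Integrals $\int_s^T\cdots d\mu$ include this mass. By It\^o's formula, $H(s,t)X(t)+\int_s^tH(s,u)c(u)\,du$ is a non-negative local martingale. Hence $H(s,\cdot)X$ is a supermartingale, and for stopping times $\tau\in[s,T]$,
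\begin{equation}\label{eq:budget}
\E_\tau\int_\tau^TH(s,t)c(t)\,d\mu\le H(s,\tau)X(\tau).
\end{equation}

\begin{definition}
A \emph{state preference structure} is a pair $U=(U_1,U_2)$ of functions on $[0,T]\times(0,\infty)$ and $(0,\infty)$. They are continuous together with their first two derivatives in $x$, and satisfy $U_i'>0$, $U_i''<0$, $U_i'(0+)=\infty$ and $U_i'(\infty)=0$.
\end{definition}

We write $U(t,\cdot)=U_1(t,\cdot)$ for $t<T$ and $U(T,\cdot)=U_2$, and put $U(t,0)=U(t,0+)$. The relative risk aversion is $R=-xU''/U'$. The inverses of $U'$, $U_1'$, $U_2'$ are $I$, $I_1$, $I_2$. They determine the utilities up to additive terms that play no role. Let
\[
\cX(s,y)=\int_s^TI(t,y)\,d\mu,\qquad
V(s,x)=\int_s^TU\bigl(t,I(t,\cY(s,x))\bigr)\,d\mu,
\]
where $\cY(s,\cdot)$ is the inverse of $\cX(s,\cdot)$. The utility of a plan from $(s,x)$ is
\[
J=\E\int_s^TU\bigl(t,H(s,t)c(t)\bigr)\,d\mu .
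\]
Concavity and \eqref{eq:budget} give $J\le V(s,x)$. As in \cite{L09}, equality holds for the plan with $H(s,t)c(t)=I(t,\cY(s,x))$. This needs no homogeneity, but the optimal plans of different entrants need not fit together.

\begin{definition}
A \emph{strategy} assigns a plan from $(s,x)$ to each $s<T$, $x>0$ and price vector $p$. The plan is adapted to the increments of $W$ after $s$ and is jointly measurable in $(x,p,t,\omega)$. Let $P$ be the price process started from $p$ at time $s$. The strategy is \emph{consistent} if, for $s\le s'<T$ and a.s.\ on $\{X(s')>0\}$, the plan assigned to $(s,x,p)$ agrees $\mu$-a.e.\ after $s'$ with the plan assigned to $(s',X(s'),P(s'))$.
\end{definition}

As in \cite{L09}, the state price density may be one of the coordinates of $P$. We omit the H\"older regularity imposed there. Our lower bounds do not need it, and our rules are locally Lipschitz functions of positive wealth.

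\begin{definition}
Let $\Lambda\ge1$. A strategy is \emph{$\Lambda$-efficient} if $J\ge V(s,x/\Lambda)$ for every $(s,x,p)$. The \emph{price of consistency} $\Lambda(U)$ is the infimum of the $\Lambda$ for which a consistent $\Lambda$-efficient strategy exists, with $\inf\emptyset=\infty$. A single plan from $(0,x)$ is \emph{$\Lambda$-acceptable} if, for each $s<T$,
\[
\E_s\int_s^TU\bigl(t,H(s,t)c(t)\bigr)\,d\mu\ge V\bigl(s,X(s)/\Lambda\bigr)
\quad\text{a.s.\ on }\{X(s)>0\}.
\]
\end{definition}

The increments of $W$ after $s$ are independent of $\mathcal F_s$. So every plan from time $0$ of a consistent $\Lambda$-efficient strategy is $\Lambda$-acceptable. Our lower bounds use only acceptability, and therefore also hold for agents who remember the whole past.

\begin{condition}[Approximate homogeneity]\label{cond}
Let $0<a<b<\infty$ and $0\le\eps\le b/a-1$. We write $U\in\cU(a,b,\eps)$ if $a\le R\le b$ and
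\[
R(t,I(t,y))\le(1+\eps)\,R(t',I(t',y))\qquad\text{for all }t,t'\in[0,T],\ y>0.
\]
\end{condition}

For $\eps=b/a-1$ the displayed requirement is automatic. Since
\begin{equation}\label{eq:elast}
-\frac{\partial\log I(t,y)}{\partial\log y}=\frac1{R(t,I(t,y))},
\end{equation}
for $\eps=0$ it says that $I_1(t,y)/I_2(y)$ does not depend on $y$. This is the homogeneity of \cite[Condition 1]{L09}.

\begin{example}\label{ex:power}
Let $I_1(t,y)=T^{-1}y^{-1/(a(1+\eps))}$ and $I_2(y)=y^{-1/a}$. Both utilities are isoelastic, and $U\in\cU(a,b,\eps)$. The bequest is a luxury good when $\eps>0$.
\end{example}

From now on $C,C_1,C_2,\dots$ are positive constants that depend only on $a$ and $b$, and $C$ may change from line to line. We put
\[
\alpha=\max(1-a,\tfrac12),\qquad \beta=\max(b-1,1),\qquad
\Delta=\eps\sqrt{\nu^2T^2+|\theta|^2T}.
\]
Under Condition \ref{cond} we have $1-\alpha\le R\le1+\beta$ and $\eps\le C$. Also
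\begin{equation}\label{eq:Delta}
\eps\nu T\le\Delta\le\eps\nu T+\eps .
\end{equation}

\section{A budget share approach}\label{sec:shares}

An entrant at time $s$ with wealth $e^z$ has the optimal \emph{budget shares}
\[
w(s,z;t)=e^{-z}I(t,\cY(s,e^z)),\qquad \int_s^Tw(s,z;t)\,d\mu=1.
\]
This entrant's initial propensity to consume is $m(s,z)=e^{-z}I_1(s,\cY(s,e^z))$. For a plan from $(0,x)$ and a given $\Lambda$ we write
\[
Q(t)=H(0,t)X(t),\quad q(t)=H(0,t)c(t),\quad w_s(t)=w\bigl(s,\log(X(s)/\Lambda);t\bigr).
\]
The first proposition compares $\log\Lambda$ with R\'enyi divergences between desired and realized shares. For power utilities this link is well known; see for instance Bleuler, Lapidoth and Pfister \cite{BLP}.

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(a)] If $R\ge1-\alpha$, a $\Lambda$-acceptable plan satisfies
\[
\E_s\int_s^Tw_s^{1-\alpha}q^\alpha\,d\mu\ge(Q(s)/\Lambda)^\alpha\quad\text{on }\{X(s)>0\}.
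\]
\item[(b)] If $R\ge2$, it satisfies $\E_s\int_s^Tw_s^2q^{-1}\,d\mu\le\Lambda/Q(s)$ on $\{X(s)>0\}$.
\item[(c)] Let $R\le1+\beta$. For a plan from $(s,x)$ put $A(t)=H(s,t)c(t)/x$ and $w=w(s,\log(x/\Lambda);\cdot)$. If $\E\int_s^T(w/A)^\beta w\,d\mu\le\Lambda^\beta$, then $J\ge V(s,x/\Lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\phi_\gamma(v)=(v^{1-\gamma}-1)/(1-\gamma)$. If $R\ge\gamma$, then $x^\gamma U'(t,x)$ is non-increasing in $x$. Integration gives
\begin{equation}\label{eq:phi}
U(t,vx)-U(t,x)\le xU'(t,x)\,\phi_\gamma(v),\qquad v\ge0.
\end{equation}
If $R\le\gamma$ the inequality is reversed. In the notation of (c), let $y=\cY(s,x/\Lambda)$ and apply \eqref{eq:phi} at the point $I(t,y)=xw(t)/\Lambda$, with $v=\Lambda A(t)/w(t)$. For $R\ge\gamma$ this gives
\[
\int_s^TU(t,H(s,t)c(t))\,d\mu-V(s,x/\Lambda)\le\frac{xy}{\Lambda}\int_s^T\phi_\gamma(\Lambda A/w)\,w\,d\mu,
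\]
and for $R\le\gamma$ it gives the reverse. For (c), take expectations with $\gamma=1+\beta$. For (a) and (b), take $x=X(s)$ and $A=q/Q(s)$, and apply $\E_s$ with $\gamma=1-\alpha$ and $\gamma=2$.
\end{proof}

In the rest of this section $U\in\cU(a,b,\eps)$ with $\eps>0$. Fix $(s,z)$ and write $w(t)=w(s,z;t)$. For $t\ge s$ define
\[
\bar D(t)=z-\log\cX(t,\cY(s,e^z)),\qquad
F(t,\zeta)=\log\cX(s,\cY(t,e^\zeta))-\zeta .
\]
Thus $e^{-\bar D(t)}$ is the share of the budget that the entrant plans to have left at $t$.

\begin{proposition}\label{prop:shares}
The functions $\log w(s,z;t)$ and $\log m(s,z)$ are $\eps$-Lipschitz in $z$, and $w(s,z;t)$ is non-decreasing in $s\le t$. The function $F$ is $C^1$, vanishes at $t=s$, and satisfies
\begin{equation}\label{eq:F}
\tfrac1{1+\eps}\le1+F_\zeta\le1+\eps,\qquad F_t=(1+F_\zeta)m,\qquad F(t,z-\bar D(t))=\bar D(t).
\end{equation}
Moreover $w(t)=e^{-\bar D(t)}m(t,z-\bar D(t))$ for $t<T$, $w(T)=e^{-\bar D(T)}$, and
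\begin{equation}\label{eq:tail}
\int_s^Te^{\bar D/2}\,w\,d\mu\le2 .
\end{equation}
\end{proposition}

\begin{proof}
The quantity $-\partial\log\cX(s,y)/\partial\log y$ is a weighted average of the numbers \eqref{eq:elast}, any two of which have ratio at most $1+\eps$. So for all $s$ and $t$, the $z$-derivatives of $\log I(t,\cY(s,e^z))$ and $\log\cX(t,\cY(s,e^z))$ lie in $[1/(1+\eps),1+\eps]$. This gives the Lipschitz bounds and the bounds on $F_\zeta$. Since $\cX$ decreases in $s$, so does $\cY$, and hence $w$ increases in $s$.

The last identity in \eqref{eq:F} and the formulas for $w$ follow from the definitions. Since $\partial_t\cX=-I_1$, we have $\bar D'=m(t,z-\bar D)$. Differentiating the last identity in \eqref{eq:F} gives $F_t=(1+F_\zeta)m$ at $(t,z-\bar D(t))$. It holds everywhere because $z$ is arbitrary. Finally $w=e^{-\bar D}\bar D'$ on $[s,T)$, so the integral in \eqref{eq:tail} equals $2-e^{-\bar D(T)/2}$.
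\end{proof}

Let $\kappa(t,z)$ be positive and continuous on $[0,T]\times\mathbb R$, with $\log\kappa$ $\eps$-Lipschitz in $z$. We consider the feedback rule
\begin{equation}\label{eq:rule}
\pi=X(\sigma')^{-1}\theta,\qquad c=X\,\kappa\bigl(t,\log(X/\Lambda)\bigr)\quad(t<T).
\end{equation}
The portfolio is the growth optimal one, as in \cite{L09}. Start the rule at $(s,x)$ with $x=\Lambda e^z$. Then $Z=\log(X/\Lambda)$ satisfies
\[
Z(t)=z+\ell(s,t)-D(t),\qquad D(t)=\int_s^t\kappa(u,Z(u))\,du .
\]
Path by path this is a locally Lipschitz differential equation for $D$, and it does not involve $\Lambda$. It has a unique solution up to a possible explosion of $D$. Suppose that for each $(s,z)$ there is a.s.\ no explosion. The solutions $Z$ are ordered in $z$, so for each $s$ this holds for all $z$ simultaneously. By uniqueness, \eqref{eq:rule} is then a consistent strategy. Its realized shares are
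\begin{equation}\label{eq:A}
A(t)=e^{-D(t)}\kappa(t,Z(t))\ \ (t<T),\qquad A(T)=e^{-D(T)},\qquad \int_s^TA\,d\mu=1.
\end{equation}

\begin{proposition}\label{prop:ito}
Let $h=\Delta/\eps$ or $h=1/\eps$, and put $G(t,\zeta)=\frac1{2h}\int_{-h}^hF(t,\zeta+v)\,dv$. Then
\begin{equation}\label{eq:G}
\tfrac1{1+\eps}\le1+G_\zeta\le1+\eps,\qquad e^{-\eps h}\le\frac{G_t}{(1+G_\zeta)m}\le e^{\eps h}.
\end{equation}
There is a continuous process $\Xi\ge1$ on $[s,T]$, with $\E e^{\Xi(t)}\le2e^3$, such that before explosion
\begin{equation}\label{eq:ito}
\Bigl|F(t,z-D(t))-\int_s^t(G_t-\kappa G_\zeta)(u,Z(u))\,du\Bigr|\le\eps h+C\Delta\,\Xi(t).
\end{equation}
\end{proposition}

\begin{proof}
Averaging \eqref{eq:F} and using the Lipschitz bound on $\log m$ gives \eqref{eq:G}. Also $G\in C^{1,2}$, with $|G-F|\le\eps h$ and $|G_{\zeta\zeta}|\le\eps/h$. By It\^o's formula,
\[
G(t,Z(t))=\int_s^t(G_t-\kappa G_\zeta)\,du+\int_s^t\bigl(\nu G_\zeta+\tfrac12|\theta|^2G_{\zeta\zeta}\bigr)du+M_1(t).
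\]
Here $M_1=\int_s^\cdot G_\zeta\,\theta'dW$, with the integrand set to zero after explosion. The second integral has absolute value at most $\eps\nu T+\eps|\theta|^2T/(2h)$. This is at most $C\Delta$ for both values of $h$, because $\eps^2|\theta|^2T\le\min(\Delta^2,2\eps\Delta)$. With $M_2(t)=\eps\theta'(W(t)-W(s))$ we also have
\[
|G(t,Z(t))-F(t,z-D(t))|\le\eps h+\eps|\ell(s,t)|\le\eps h+\Delta+|M_2(t)|.
\]
So \eqref{eq:ito} holds with $\Xi=1+(|M_1|+|M_2|)/\Delta$. Each $M_i$ has quadratic variation at most $\Delta^2$, whence $\E e^{2|M_i(t)|/\Delta}\le2e^2$. The Cauchy--Schwarz inequality gives the bound on $\E e^{\Xi(t)}$.
\end{proof}

We now define the demand of earlier entrants. Let $\tilde W$ be an auxiliary scalar Brownian motion, independent of $W$, and let $\tilde\E$ denote integration over $\tilde W$. Put
\begin{equation}\label{eq:mbar}
\tilde\ell(u)=\nu u+2\sqrt\beta\,|\theta|\,\tilde W(u),\qquad
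\bar m(t,z)=\eps\nu\int_0^t\tilde\E\,w\bigl(v,z-\tilde\ell(t-v);t\bigr)\,dv
\end{equation}
for $t<T$. In this formula $z-\tilde\ell(t-v)$ is a guess at log wealth at time $v$, made with an inflated volatility. By Proposition \ref{prop:shares} and dominated convergence, $\bar m$ extends continuously to $[0,T]\times\mathbb R$, and $\bar m(t,z')\le e^{\eps|z-z'|}\bar m(t,z)$. The next proposition shows that this demand is cheap and that it covers each entrant.

\begin{proposition}\label{prop:mix}
For every $(s,z)$ the following hold.
\begin{enumerate}
\item[(a)] $\E\int_s^T\bar m(t,z+\ell(s,t))\,dt\le C\Delta$.
\item[(b)] For $s\le t<T$ there is a random variable $\Gamma(t)>0$ with $\E\,\Gamma(t)^{-2\beta}\le C$ and
\[
(m+\bar m)(t,z+\ell(s,t))\ge\Gamma(t)\,w(s,z;t).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $v\ne s$ and let $t\ge\max(s,v)$. The variable $z+\ell(s,t)-\tilde\ell(t-v)$ is Gaussian, and its mean $z+\nu(v-s)$ does not depend on $t$. If $\theta=0$ it is constant, and the claim follows from $\int_v^Tw(v,\zeta;t)\,dt\le1$.

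If $\theta\neq0$, its variance $|\theta|^2(t-s+4\beta(t-v))$ lies between $\Sigma_0^2=|\theta|^2|v-s|$ and $\Sigma_1^2=5\beta|\theta|^2T$. Let $\varphi_v$ be the pointwise supremum of the Gaussian densities with this mean and a variance in this range. At distance $u$ from the mean, the supremum is attained by the standard deviation in $[\Sigma_0,\Sigma_1]$ nearest to $u$. The regions $u\le\Sigma_0$ and $u\ge\Sigma_1$ together contribute mass one. In between, $\varphi_v=1/(\sqrt{2\pi e}\,u)$. Hence $\int\varphi_v\le1+\log(\Sigma_1/\Sigma_0)$. By Tonelli's theorem, the expectation in (a) is at most
\[
\eps\nu\int_0^T\!\!\int_{\mathbb R}\varphi_v(\zeta)\int_v^Tw(v,\zeta;t)\,dt\,d\zeta\,dv
\le\eps\nu\int_0^T\Bigl(1+\tfrac12\log\frac{5\beta T}{|v-s|}\Bigr)dv\le C\eps\nu T .
\]

(b) Put $\tau=t-s$ and $g=\ell(s,t)$. Keep only $v\ge s$ in \eqref{eq:mbar}. By Proposition \ref{prop:shares}, the inequality holds with
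\[
\Gamma(t)=e^{-\eps|g|}+\eps\nu\int_0^\tau\tilde\E\,e^{-\eps|\tilde\ell(u)-g|}\,du .
\]
Regard $g$ as fixed. Let $\psi(x)$ be the integral of $\eps e^{-\eps|v-g|}$ over $v\le x$ if $g\ge0$, and over $v\ge x$ if $g<0$. Then $\psi\ge0$, $\psi(0)=e^{-\eps|g|}$, and $\psi\ge1$ on one of the two closed half-lines with endpoint $g$. The derivative $\psi'$ is Lipschitz, and
\[
|\nu\psi'+2\beta|\theta|^2\psi''|\le(1+4\beta\eps)\,\eps\nu\,e^{-\eps|x-g|}\quad\text{a.e.}
\]
It\^o's formula therefore gives
\[
(1+4\beta\eps)\Gamma(t)\ge\tilde\E\,\psi(\tilde\ell(\tau))\ge\min\bigl\{\tilde\Prob(\tilde\ell(\tau)\ge g),\,\tilde\Prob(\tilde\ell(\tau)\le g)\bigr\}.
\]
If $|\theta|\tau=0$ the minimum is $1$. Otherwise $g=\nu\tau+|\theta|\sqrt\tau\,\xi$ with $\xi$ standard normal. The minimum is then the normal tail at $|\xi|/(2\sqrt\beta)$, which is at least $C^{-1}(1+|\xi|)^{-1}e^{-\xi^2/(8\beta)}$. So $\Gamma(t)^{-2\beta}\le C(1+|\xi|)^{2\beta}e^{\xi^2/4}$, which has finite expectation.
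\end{proof}

\section{Consistent Consumption and Portfolio Optimization}\label{sec:main}

\begin{problem}[Worst price of consistency]\label{prob}
For $a$, $b$ and $\eps$ as in Condition \ref{cond}, determine $\sup\{\Lambda(U):U\in\cU(a,b,\eps)\}-1$ up to factors that depend only on $a$ and $b$.
\end{problem}

We begin with the lower bounds.

\begin{theorem}\label{thm:lower}
Let $a$, $b$ and $\eps$ be as in Condition \ref{cond}.
\begin{enumerate}
\item[(i)] The structure of Example \ref{ex:power} has $\Lambda(U)\ge1+C^{-1}\min(1,\Delta^2)$.
\item[(ii)] Some $U\in\cU(a,b,\eps)$, depending on $\nu$ and $T$, has $\Lambda(U)\ge C^{-1}\eps\nu T$.
\end{enumerate}
In each case the bound holds for every $\Lambda$ such that a $\Lambda$-acceptable plan exists from each initial wealth.
\end{theorem}

\begin{proof}
(i) Take a $\Lambda$-acceptable plan from $x=2\Lambda$, so that $\cY(0,x/\Lambda)=1$. Since $\alpha\ge1/2$, the inequality of weighted means gives $u^{1-\alpha}v^\alpha\le(2\alpha-1)v+2(1-\alpha)\sqrt{uv}$. Equivalently,
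\[
(1-\alpha)(\sqrt u-\sqrt v)^2\le(1-\alpha)u+\alpha v-u^{1-\alpha}v^\alpha .
\]
Apply this with $u=Q(s)w_s(t)$, read as $0$ if $X(s)=0$, and with $v=q(t)$. Proposition \ref{prop:compare}(a) and \eqref{eq:budget} give
\begin{equation}\label{eq:hell}
\E\int_s^T\bigl(\sqrt{Q(s)w_s}-\sqrt q\,\bigr)^2d\mu\le\frac{1-\Lambda^{-\alpha}}{1-\alpha}\,\E Q(s)\le Cx(\Lambda-1).
\end{equation}

Now let $s=T/2$ and $y=\cY(s,X(s)/\Lambda)$. Then $Q(s)w_s(t)=\Lambda H(0,s)I(t,y)$, while $xw_0(t)=\Lambda I(t,1)$. The ratio of these quantities is $e^{v_1}$ for $t<T$ and $e^{v_2}$ for $t=T$, where
\[
v_1=-\ell(0,s)-\frac{\log y}{a(1+\eps)},\qquad v_2=-\ell(0,s)-\frac{\log y}{a}.
\]
Use \eqref{eq:hell} at times $0$ and $s$, and the triangle inequality in $L^2(\Prob\otimes\mu)$ on $[s,T]$. This gives
\[
\E\bigl[\tfrac12(e^{v_1/2}-1)^2+(e^{v_2/2}-1)^2\bigr]\le C(\Lambda-1).
\]
Since $v_2-(1+\eps)v_1=\eps\ell(0,s)$, the bracket is at least $C^{-1}\min(1,\eps^2\ell(0,s)^2)$. This also holds on $\{X(s)=0\}$, where both ratios vanish. Finally, with probability at least $1/7$ we have $\eps\ell(0,s)\ge\eps\nu s+\eps|\theta|\sqrt s\ge\Delta/2$. This proves (i).

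(ii) Put $\eta=\eps/(2+\eps)$ and $N=\lfloor(1-\alpha)\eta\nu T/8\rfloor$. We have $\eps\nu T\le C(N+1)$ and $\Lambda\ge1$. So it suffices to prove $\Lambda\ge N/C$ when $N$ exceeds a constant depending on $a$ and $b$.

Choose continuous probability densities $f_0,\dots,f_N$ supported in disjoint closed intervals $B_0,\dots,B_N\subset(T/2,T)$. Write $y=e^{-a(1+\eta)\lambda}$ and define
\[
I(t,y)=e^\lambda\Bigl(\frac{e^{-N}}{1+T}+\sum_{k=0}^N\frac{f_k(t)}{\cosh(\eta\lambda-k)}\Bigr),\qquad0\le t\le T .
\]
Then $1-\eta\le\partial_\lambda\log I\le1+\eta$. By \eqref{eq:elast}, $a\le R\le a(1+\eta)/(1-\eta)=a(1+\eps)$, so $U\in\cU(a,b,\eps)$.

For a plan from $(0,x)$, let $u(s)$ be the value of $\eta\lambda$ that corresponds to $y=\cY(s,X(s)/\Lambda)$. It is a continuous process with values in $[-\infty,\infty)$. Choose $x$ so that $u(0)=0$, and take a $\Lambda$-acceptable plan. Put
\[
S_k=\int_{B_k}q\,dt,\qquad S=\sum_{k=0}^NS_k,\qquad S_*=\int_0^Tq\,d\mu,\qquad M=\E(S/x)^\alpha .
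\]
By \eqref{eq:budget}, $M\le\E(S_*/x)^\alpha\le1$.

Suppose that $s\le T/2$ and $|u(s)-j|<1$, where $j\in\{0,\dots,N\}$. The bracket in the definition of $I$ then has $\mu$-integral at least $1/\cosh1$ over $[s,T]$. Hence
\[
w_s\le C\Bigl(\frac{e^{-N}}{1+T}+\sum_ke^{-|k-j|}f_k\Bigr).
\]
Proposition \ref{prop:compare}(a), the subadditivity of $v\mapsto v^{1-\alpha}$ and H\"older's inequality give
\begin{equation}\label{eq:level}
Q(s)^\alpha\le C\Lambda^\alpha\,\E_s\Psi_j,\qquad
\Psi_j=e^{-(1-\alpha)N}S_*^\alpha+\sum_ke^{-(1-\alpha)|k-j|}S_k^\alpha .
\end{equation}
Almost surely this holds at all such rational $s$. Brownian martingales are continuous, so it holds at all such $s$. Taking $s=0$ and $j=0$ gives
\begin{equation}\label{eq:M}
1\le C\Lambda^\alpha\bigl(e^{-(1-\alpha)N}+M\bigr).
\end{equation}

Let $\tau_j$ be the first time at which $u=j$, and let $\cE=\{\tau_N\le T/2\}$. For $1\le j\le N$ we have $\cE\subset\{\tau_j\le T/2\}$. By \eqref{eq:budget}, Jensen's inequality and \eqref{eq:level},
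\[
\E[S^\alpha;\cE]\le\E[Q(\tau_j)^\alpha;\tau_j\le T/2]\le C\Lambda^\alpha\,\E\Psi_j .
\]
Average over $j$ and use $\sum_kS_k^\alpha\le(N+1)^{1-\alpha}S^\alpha$. The result is
\[
\E[(S/x)^\alpha;\cE]\le C\Lambda^\alpha\bigl(e^{-(1-\alpha)N}+N^{-\alpha}M\bigr).
\]

Off $\cE$ we have $u(T/2)<N$. Since $\cX$ decreases in time and $\partial_\lambda\log\cX\le2$, this implies $X(T/2)\le xe^{2N/\eta}$. Also $\E H(0,t)^\alpha\le e^{-\alpha(1-\alpha)\nu t}$, because $|\theta|^2\le2\nu$. Using \eqref{eq:budget} at time $T/2$ and the choice of $N$, we get
\[
\E[(S/x)^\alpha;\cE^c]\le\E[(Q(T/2)/x)^\alpha;\cE^c]\le e^{2\alpha N/\eta-\alpha(1-\alpha)\nu T/2}\le e^{-N}.
\]
Adding the two estimates gives
\[
M\le e^{-N}+C\Lambda^\alpha e^{-(1-\alpha)N}+C(\Lambda/N)^\alpha M .
\]
We may assume $\Lambda\le N$. For large $N$, \eqref{eq:M} then gives $M\ge C^{-1}N^{-\alpha}$, so the first two terms on the right total at most $M/2$. Therefore $C(\Lambda/N)^\alpha\ge1/2$, as required.
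\end{proof}

Both bounds are attained, up to constants, by rules that use only time and current wealth.

\begin{theorem}\label{thm:upper}
There are constants $\Delta_0,\rho_0\in(0,1]$ and $C_1\ge1$, depending only on $a$ and $b$, such that the following hold for every $U\in\cU(a,b,\eps)$.
\begin{enumerate}
\item[(i)] If $\Delta\le\Delta_0$, the rule \eqref{eq:rule} with $\kappa=m$ and $\Lambda=1+C_1\Delta^2$ is consistent and $\Lambda$-efficient.
\item[(ii)] For every $\Delta>0$, the rule \eqref{eq:rule} with
\[
\kappa=\frac{\rho_0}{1+\Delta}\,(m+\bar m),\qquad\Lambda=C_1(1+\Delta)
\]
is consistent and $\Lambda$-efficient.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\eps=0$, then $m$ does not depend on $z$, and the rule in (i) produces the optimal plans. So let $\eps>0$. Fix $(s,z)$ and use the notation of Section \ref{sec:shares}.

(i) Take $h=\Delta/\eps$ in Proposition \ref{prop:ito}. Since $\Delta\le1$, \eqref{eq:G} gives $|G_t-mG_\zeta-m|\le C\Delta m$. So \eqref{eq:ito} gives
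\[
|F(t,z-D)-D|\le C\Delta(D+\Xi).
\]
By \eqref{eq:F}, the function $v\mapsto v-F(t,z-v)$ vanishes at $\bar D(t)$ and has slope at least $1/(1+\eps)$. Hence $|D-\bar D|\le C\Delta(D+\Xi)$. If $\Delta_0$ is small, it follows that
\[
|D-\bar D|\le C\Delta(\bar D+\Xi).
\]
In particular $D$ does not explode.

Let $L=\log(A/w)$. By \eqref{eq:A} and Proposition \ref{prop:shares}, on all of $[s,T]$,
\[
|L|\le(1+\eps)|D-\bar D|+\eps|\ell(s,\cdot)|\le C\Delta(\bar D+\Xi).
\]
Here we used $\eps|\ell(s,\cdot)|\le\Delta\Xi$, which follows from the construction of $\Xi$. Decrease $\Delta_0$ so that $\beta|L|\le(\bar D+\Xi)/4$. Taylor's formula then gives
\[
e^{-\beta L}-1+\beta(e^L-1)\le\beta^2L^2e^{\beta|L|}\le C\Delta^2e^{(\bar D+\Xi)/2}.
\]
Integrate against $w\,d\mu$. The term $e^L-1$ contributes nothing, because $A$ and $w$ both have integral one. Taking expectations and using \eqref{eq:tail}, we obtain
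\[
\E\int_s^T(w/A)^\beta w\,d\mu\le1+C\Delta^2 .
\]
Since $\beta\ge1$, Proposition \ref{prop:compare}(c) proves (i).

(ii) Put $\rho=\rho_0/(1+\Delta)$ and write $D=D_1+D_2$, where
\[
D_1(t)=\rho\int_s^tm(u,Z(u))\,du,\qquad D_2(t)=\rho\int_s^t\bar m(u,Z(u))\,du .
\]
We bound the two terms separately. The constants $C_2$ and $C_3$ below do not depend on $\rho_0$.

Take $h=1/\eps$ in Proposition \ref{prop:ito}. Then $G_t\ge m/(e(1+\eps))$ and $|\int_s^t\kappa G_\zeta\,du|\le\eps D$. Also $F(t,z-D)\le\bar D+\eps|D-\bar D|$ by \eqref{eq:F}. So \eqref{eq:ito} gives, before explosion,
\begin{equation}\label{eq:D1}
D_1\le C\rho\,(D+\bar D+1+\Delta\Xi)\le C_2\rho_0\,(D+\bar D+\Xi).
\end{equation}

Let $\tau_j$ be the first time at which $D=j$, or $T$ if there is none. Put $Y_j=D_2(\tau_{j+1})-D_2(\tau_j)\in[0,1]$. On $[\tau_j,\tau_{j+1}]$ we have $|Z(t)-Z(\tau_j)-\ell(\tau_j,t)|\le1$. The strong Markov property of $W$ and Proposition \ref{prop:mix}(a) give
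\[
\E_{\tau_j}Y_j\le e^\eps\rho\,C\Delta\le C_3\rho_0=:\delta .
\]
Assume $\delta<1$. By convexity $\delta^{-Y_j}\le1+Y_j/\delta$, so $\E_{\tau_j}\delta^{-Y_j}\le2$. By iterated conditioning and Markov's inequality,
\[
\Prob(\mathcal B_n)\le(2\delta^{1/4})^n,\qquad\text{where }\mathcal B_n=\{Y_0+\dots+Y_{n-1}\ge n/4\}.
\]

Put $\beta'=2\beta b/a$, so that $\beta'\ge2\beta(1+\eps)\ge2$. Fix $\rho_0$ so small that
\[
2\beta'C_2\rho_0\le1,\qquad 2e^{\beta'}\delta^{1/4}\le\tfrac12 .
\]
Let $t$ precede explosion and put $n=\lfloor D(t)\rfloor+1$, so that $t\le\tau_n$. If $\mathcal B_n$ does not occur, then $D_2(t)\le(D(t)+1)/4$. Since $C_2\rho_0\le1/4$, combining this with \eqref{eq:D1} gives
\[
D(t)\le\tfrac12+2C_2\rho_0\bigl(\bar D(t)+\Xi(t)\bigr).
\]
Almost surely only finitely many $\mathcal B_n$ occur, so $D$ does not explode. The same alternative gives
\begin{equation}\label{eq:expD}
\E e^{\beta'D(t)}\le\sum_{n\ge1}e^{\beta'n}\,\Prob(\mathcal B_n)+e^{\beta'/2+\bar D(t)}\,\E e^{\Xi(t)}\le Ce^{\bar D(t)}.
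\end{equation}

Finally, \eqref{eq:A}, the Lipschitz bound on $\log\kappa$ and Proposition \ref{prop:mix}(b) give
\[
A(t)\ge\rho\,e^{-(1+\eps)D(t)}\,\Gamma(t)\,w(t)\qquad(t<T).
\]
This also holds at $T$ with $\Gamma(T)=1$, since $\rho\le1$ and $w(T)\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:expD}, $\E(w(t)/A(t))^\beta\le C\rho^{-\beta}e^{\bar D(t)/2}$. So \eqref{eq:tail} yields
\[
\E\int_s^T(w/A)^\beta w\,d\mu\le C(1+\Delta)^\beta .
\]
Proposition \ref{prop:compare}(c) completes the proof.
\end{proof}

We can now solve Problem \ref{prob}.

\begin{theorem}\label{thm:main}
For $0<a<b<\infty$ there is a constant $C=C(a,b)$ such that, for every market of Section \ref{sec:model}, every $T>0$ and every $0\le\eps\le b/a-1$,
\[
C^{-1}\min(\Delta,\Delta^2)\le\sup_{U\in\cU(a,b,\eps)}\Lambda(U)-1\le C\min(\Delta,\Delta^2).
\]
\end{theorem}

\begin{proof}
For the upper bound use Theorem \ref{thm:upper}(i) when $\Delta\le\Delta_0$, and Theorem \ref{thm:upper}(ii) otherwise. By \eqref{eq:Delta}, Theorem \ref{thm:lower}(ii) gives the lower bound when $\Delta$ exceeds a constant depending on $a$ and $b$. Theorem \ref{thm:lower}(i) gives it for the remaining $\Delta$.
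\end{proof}

\begin{remark}
The rule $\kappa=m$ re-plans at every instant. For large $\Delta$ it can be exponentially worse than the rule of Theorem \ref{thm:upper}(ii). Let $\theta=0$, $U_1(t,x)=-1/(T^2x)$ and $U_2(x)=-1/(3x^3)$. Then $U\in\cU(2,4,1)$ and $\Delta=rT$. Start the rule at $(0,2\Lambda)$ and put $v=\cY(t,X/\Lambda)^{-1/4}$. Then $v(0)=1$, $X/\Lambda=(1-t/T)v^2+v$ and $c/\Lambda=v^2/T$. The equation $X'=rX-c$ becomes
\[
\frac{v'}{v}=r-r\,\frac{(1-t/T)v}{2(1-t/T)v+1}.
\]
So $v\ge1$, and the last fraction is at least $(1-t/T)/3$. It follows that $H(0,T)X(T)\le\Lambda e^{-\Delta/6}$. Since $U_1<0$ and $V(0,2)=-4/3$, this rule can be $\Lambda$-efficient only if $\Lambda\ge4^{-1/3}e^{\Delta/6}$.
\end{remark}

Our last result shows that Londo\~no's theorem cannot be extended to all state preference structures, even approximately.

\begin{theorem}\label{thm:infinite}
If $\theta\ne0$, then for every $T>0$ there is a smooth state preference structure with $R\ge2$ and $\Lambda(U)=\infty$.
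\end{theorem}

\begin{proof}
Let $\lambda_k=100^k$ for $k\ge1$. Choose a smooth bijection $\chi$ of $\mathbb R$ with $0<\chi'\le1/2$ and
\[
|\chi-\lambda_k/4|\le\log2\quad\text{on }[3\lambda_k/4,\,4\lambda_k],\qquad k\ge1 .
\]
This is possible because the gap after the $k$th interval has length $71\lambda_k$, and $\chi$ need rise by less than $25\lambda_k$ across it. Define
\[
I_1(t,e^{-\lambda})=\exp\Bigl(\frac\lambda4-\frac{\lambda t}{8T}\Bigr),\qquad I_2(e^{-\lambda})=e^{\chi(\lambda)} .
\]
Then $R\ge2$. By \eqref{eq:phi} with $\gamma=2$, we may normalize $U(t,\infty)=0$, and then $0<-U(t,x)\le xU'(t,x)$.

Suppose that a consistent $\Lambda$-efficient strategy exists. Let $k$ be large and put $K=e^{\lambda_k/4}$. Take a $\Lambda$-acceptable plan from
\[
x=\Lambda\cX(0,e^{-\lambda_k})\le\Lambda(2+T)K .
\]

We first show that the initial entrant requires a reserve of order $K$. The bound on $-U$ gives $-V(0,x/\Lambda)\le(2+T)Ke^{-\lambda_k}$. The function $|U_2|$ is convex and decreasing, $Q$ is a supermartingale, and $U_1<0$. So for every $s$,
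\[
\E|U_2(Q(s))|\le\E|U_2(Q(T))|\le(2+T)Ke^{-\lambda_k}.
\]
Since $I_2(e^{-3\lambda_k/4})\ge K/2$, we have $|U_2(K/4)|\ge\frac K4U_2'(K/2)\ge\frac K4e^{-3\lambda_k/4}$. Hence $\Prob(Q(s)\le K/4)\le4(2+T)/K$. Together with $\E Q(s)\le x$, this shows that
\[
\Prob\bigl(K/4<Q(s)\le K^{5/4}\bigr)\to1\quad\text{as }k\to\infty,\text{ uniformly in }s .
\]

Now let $T/2\le s\le3T/4$. Since $\theta\ne0$, the event $\{16\Lambda\le1/H(0,s)\le32\Lambda\}$ has probability at least $2\delta$, where $\delta>0$ does not depend on $s$ or $k$. So for large $k$ the event
\[
\cE_s=\{Q(s)>K/4,\ \ 4K\le X(s)/\Lambda\le K^{3/2}\}
\]
has probability at least $\delta$. Also, for large $k$,
\[
\cX(s,e^{-\lambda_k})\le2K+TK^{3/4}<4K,\qquad\cX(s,e^{-4\lambda_k})\ge TK^2/4>K^{3/2}.
\]
On $\cE_s$, therefore, $\cY(s,X(s)/\Lambda)=e^{-\lambda}$ with $\lambda_k<\lambda<4\lambda_k$, and so $w_s(T)\le1/2$. On $[s,T)$ the function $w_s$ is proportional to $e^{-\lambda t/(8T)}$. With $h=8T/\lambda_k$ we obtain $\int_s^{s+h}w_s\,dt\ge(1-e^{-1})/2>1/4$. Proposition \ref{prop:compare}(b) and the Cauchy--Schwarz inequality give
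\[
\E_s\int_s^{s+h}q\,dt\ge\frac{Q(s)}{16\Lambda}\ge\frac K{64\Lambda}\quad\text{on }\cE_s .
\]
There are at least $\lambda_k/32$ disjoint intervals $[s,s+h)$ with $T/2\le s\le3T/4$. Summing over them and using \eqref{eq:budget}, we find
\[
\frac{\lambda_k}{32}\cdot\frac{\delta K}{64\Lambda}\le\Lambda(2+T)K .
\]
This is false for large $k$.
\end{proof}

\begin{remark}
In \cite{L09} the agent may have an income and may borrow against its present value. Financial wealth plus that present value is a non-negative wealth process without income, with the same terminal value. Our results apply to that setting when wealth is read as this total.
\end{remark}

\begin{remark}
Markets with constant coefficients belong to the framework of \cite{L09}. Theorems \ref{thm:lower} and \ref{thm:infinite} therefore limit any extension of its main theorem in that framework. Theorem \ref{thm:upper} is proved only for constant coefficients, and we have not determined the best dependence of the constants on $a$ and $b$.
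\end{remark}

\end{document}
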